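\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\SJac}{SJac}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf The Failure of Gaussian Contraction for\\[2pt]
Inhomogeneous Markov Semigroups in High Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

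\noindent\textbf{Abstract.}
Under the curvature criterion of Collet and Malrieu, the fundamental solution
of a parabolic equation satisfies the logarithmic Sobolev inequality of a
Gaussian measure with an explicit variance $\sigma_t^2$. We ask how far this
comparison extends when the diffusion matrix is the identity and the drift is
smooth with bounded derivatives. In high dimension we construct examples for
which every transport map from the standard Gaussian measure of the same
dimension has Lipschitz constant at least $(\sqrt2-\varepsilon)\sigma_t$. They
show that Caffarelli's theorem extends neither to finite times, even for a
time-independent convex potential, nor to the equilibria of non-gradient
drifts. The obstruction is spectral and we find its exact size: for fixed
$k\ge2$, as the dimension $d$ tends to infinity, an eigenvalue whose Gaussian
value is $k$ can come down to $k-1$ and no further. The lower bound follows
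from a matrix logarithmic Sobolev inequality. Finally, $d$ linear conditions on
the initial data double the guaranteed rate of entropy decay for a stationary
gradient drift, but for a non-gradient drift and large $d$ the gain can be
arbitrarily small.

\bigskip
\noindent\textbf{R\'esum\'e.}
Pour une diffusion de matrice identit\'e et de d\'erive r\'eguli\`ere, le
crit\`ere de Collet et Malrieu n'entra\^ine pas, en grande dimension, de
th\'eor\`eme de contraction \`a la Caffarelli. L'obstruction est spectrale~:
\`a $k\ge2$ fix\'e, quand la dimension tend vers l'infini, une valeur propre
qui vaut $k$ dans le cas gaussien peut descendre jusqu'\`a $k-1$, mais pas
plus bas.

\tableofcontents

\section{Introduction}

\subsection{The Logarithmic Sobolev Inequality as a Gaussian Comparison}

The equation
\begin{equation}\label{pde}
\partial_tu+\operatorname{div}\big(b(t,x)u-\nabla u\big)=0,\qquad x\in\R^d,
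\end{equation}
governs the law of the process $dX_t=b(t,X_t)\,dt+\sqrt2\,dB_t$, whose
semigroup we denote by $P_{s,t}$. Throughout the paper $b$ is smooth, and its
space derivatives of each positive order are bounded on bounded time
intervals. For this equation the criterion of Collet and Malrieu \cite{CM}
reads
\begin{equation}\label{crit}
\SJac b(t,x)\le-\rho(t)I,
\end{equation}
where $\SJac$ is the symmetric part of the Jacobian matrix and $\rho$ is
continuous. They prove that \eqref{crit} implies, for smooth $g\ge0$,
\begin{equation}\label{lsi}
\Ent_{P_{s,t}}(g)\le\frac{\sigma_{s,t}^2}{2}\,
P_{s,t}\Big(\frac{|\nabla g|^2}{g}\Big),\qquad
\sigma_{s,t}^2:=2\int_s^t\exp\Big(-2\int_r^t\rho\Big)dr,
\end{equation}
and deduce a decay rate for the relative entropy $H(u|v)=\int u\log(u/v)$ of
two orbits. We write $\sigma_t=\sigma_{0,t}$. If $b$ does not depend on time
and $\rho$ is a positive constant, we allow $t=\infty$. Then
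$P_{0,\infty}(x,\cdot)$ is the invariant probability measure and
$\sigma_\infty^2=1/\rho$.

For $b=-\rho(t)x$ the measure $P_{0,t}(x,\cdot)$ is Gaussian with covariance
$\sigma_t^2I$, so the constant in \eqref{lsi} is optimal. One may still hope
for a stronger comparison with the same constant. Let $\gamma_d$ be the
standard Gaussian measure, and put
$$
\ell(\mu):=\inf\{\operatorname{Lip}(T)\ :\ T:\R^d\to\R^d,\ T_\#\gamma_d=\mu\}.
$$
Inequality \eqref{lsi} with $s=0$ would follow from the contraction property
\begin{equation}\label{question}
\ell\big(P_{0,t}(x,\cdot)\big)\le\sigma_t .
\end{equation}
Two facts speak for \eqref{question}. When $b=-\nabla V$ and $t=\infty$, it is
Caffarelli's theorem \cite{C} (see also \cite{KM}). It also holds if
$\gamma_d$ is replaced by the Wiener measure: by Gronwall's lemma, $X_t$ is a
$\sigma_t$-Lipschitz function of the Brownian path for the Cameron--Martin
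norm.

\subsection{The Higher Eigenvalues of an Orbit}

To refute \eqref{question} we therefore need a quantity that depends on the
dimension of the source. For a probability measure $\mu$ with a positive
density and a finite second moment, let
$$
\lambda_N(\mu):=\inf_{\dim E=N+1}\ \sup_{0\ne f\in E}\
\frac{\int|\nabla f|^2\,d\mu}{\int f^2\,d\mu},\qquad N\ge0.
$$
Here $E$ is a subspace of $C_c^\infty(\R^d)$. Spaces of Lipschitz functions
give the same infimum, by truncation and mollification. The Gaussian
eigenvalues $\kappa_N:=\lambda_N(\gamma_d)$ are the degrees of the Hermite
polynomials:
$$
\kappa_N=k\quad\text{for }N_k\le N<N_{k+1},\qquad N_k:=\binom{d+k-1}{k-1}.
$$
In particular $\kappa_{d+1}=2$. Composing test functions with $T$ gives
E.~Milman's contraction principle \cite{M}:
\begin{equation}\label{milman}
\ell(\mu)^2\,\lambda_N(\mu)\ge\kappa_N .
\end{equation}
Thus \eqref{question} predicts $\sigma_t^2\lambda_{N_k}\ge k$. We prove that
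the truth is one level lower. For each fixed $k\ge2$,
\begin{equation}\label{main}
\lim_{d\to\infty}\ \inf\ \sigma_t^2\,
\lambda_{N_k}\big(P_{0,t}(x,\cdot)\big)=k-1,
\end{equation}
where the infimum runs over all $x$, $t$, and all $b$, $\rho$ satisfying
\eqref{crit}. With $k=2$, this shows that \eqref{question} can fail in high
dimension by a factor at least $\sqrt2-\varepsilon$. The limit \eqref{main} is
unchanged if one allows only time-independent gradient drifts at a prescribed
finite time. It is also unchanged if one allows only invariant measures of
time-independent drifts. So both hypotheses of Caffarelli's theorem,
equilibrium and reversibility, are needed. On the positive side, we show that
$\sigma_t^2\lambda_N\ge\kappa_N/2$ for the exponentially many indices with
$\kappa_N\le e^{-20}d$, and that $1/2$ is the best constant in this statement.

We do not determine the best constant for the remaining indices, and we prove
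no upper bound on $\ell$. The dimensions of our examples are large and not
explicit.

The closest earlier results concern reversible equilibria on curved spaces.
Milman \cite{M} proved the Gaussian spectral comparison for strongly
log-concave measures on $\R^d$, and observed that it fails on the sphere at
the index $d+1$. Aryan \cite{A} made it fail for Riemannian metrics on $\R^d$,
$d\ge4$, and our count of radial and angular test functions is like the one in
his cylindrical example. Dudarov and Mikulincer \cite{DM} found a positively
curved weighted surface which is not a Lipschitz image of a Gaussian space at
all. In the language of \cite{CM}, these examples have a variable diffusion
matrix, whereas here the metric is Euclidean. Lipschitz transport from the
Wiener space is studied in \cite{MS}, and extensions of the logarithmic
Sobolev inequality of \cite{CM} in \cite{MRW}.

Section 2 explains the mechanism on the Ornstein--Uhlenbeck process and
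applies it to the heat equation. In Section 3 we prove a matrix version of
\eqref{lsi}, which gives the lower bound in \eqref{main}. Section 4 contains
the matching examples, and Section 5 their consequence for entropy decay.

\section{The basic example: the radius of the Ornstein--Uhlenbeck process}

Under $\gamma_n$ the function $|w|$ has a gradient of length one, a Hessian of
typical norm $n^{-1/2}$, and a variance close to $1/2$. For large $n$ it
therefore behaves like an additional Euclidean coordinate. We shall move
variance into it from the true coordinates.

Fix $p,m\ge1$ and put $q=p+m$, $d=p+mn$, $r_n=\sqrt{n-1}$. For
$x=(y,w_1,\dots,w_m)\in\R^p\times(\R^n)^m$ define
$$
\xi(x):=(y,z_1,\dots,z_m)\in\R^q,\qquad z_i:=|w_i|-r_n .
$$
The rows of $\Jac\xi$ are orthonormal wherever no $w_i$ vanishes. In this
section limits are taken as $n\to\infty$.

\begin{lmm}\label{count}
Let $\mu_n$ be invariant under orthogonal transformations of each $w_i$.
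Assume that $\int|\xi|^2d\mu_n$ is bounded and that $\Cov_{\mu_n}(\xi)\to C$.
If $C$ has $p+1$ eigenvalues at least equal to $c\in(0,1]$, then
$\limsup\lambda_{d+1}(\mu_n)\le1/c$.
\end{lmm}

\begin{proof}
Take as test functions the constant $1$, the $mn$ coordinates $w_{ij}$, and
the functions $a\cdot(\xi-\int\xi\,d\mu_n)$ with $a$ in the span of the $p+1$
eigenvectors. They span a space of dimension $d+2$. Changing the sign of
$w_{ij}$ shows that it is orthogonal to the other test functions, both in
$L^2(\mu_n)$ and for the Dirichlet form. Its Rayleigh quotient is
$n/\int|w_i|^2d\mu_n$, which tends to $1$. Since $|\nabla(a\cdot\xi)|=|a|$,
the quotients in the last family are at most $1/c+o(1)$.
\end{proof}

Let $M(t)$, $0\le t\le T$, be a smooth family of $q\times q$ matrices, either
all antisymmetric or all symmetric and nonnegative. We cut off the field
$-M\xi$ on a logarithmic scale, as in the twist maps of John \cite{J}. Fix a
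smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on
$[1/4,\infty)$, and let $\chi_n(\xi)=\psi(\log|\xi|/\log n)$. In the two
respective cases we set
$$
\beta_n:=-\chi_nM\xi
\qquad\text{and}\qquad
\beta_n:=-\nabla_\xi\big(\tfrac12\chi_n\,\xi\cdot M\xi\big).
$$
Since $|\xi||\nabla\chi_n|+|\xi|^2\|\Hess\chi_n\|=O(1/\log n)$, we have in
both cases, uniformly and in operator norm,
\begin{equation}\label{jacbeta}
\Jac\beta_n=-\chi_nM+O(1/\log n).
\end{equation}
We lift this field to $\R^d$ by
$$
\widehat\beta_n:=(\Jac\xi)^T\,\beta_n\circ\xi,\qquad
b_n:=-x+\widehat\beta_n .
$$
For large $n$ the lift is smooth and compactly supported. It commutes with
orthogonal transformations of the $w_i$, and it is a gradient in the symmetric
case. On its support $|\beta_n|=O(n^{1/4})$ and $\|\Hess|w_i|\|=O(n^{-1/2})$.
Hence
\begin{equation}\label{jacb}
\Jac b_n=-I-\chi_n\,(\Jac\xi)^TM\Jac\xi+O(1/\log n).
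\end{equation}
So $b_n$ satisfies \eqref{crit} with $\rho=1-o(1)$. In the antisymmetric case
we even have $\SJac b_n=-I+o(1)$.

Let $D=\diag(I_p,2I_m)$, and consider the matrix equation
\begin{equation}\label{lyap}
C'=2I-(D+M)C-C(D+M)^T .
\end{equation}

\begin{lmm}\label{limit}
Let $X$ have drift $b_n$ and an absolutely continuous initial law, and let
$Z_t=\xi(X_t)$. If $\E|Z_0|^4$ is bounded in $n$, then so is $\E|Z_T|^4$, and
$\Cov(Z_T)=C(T)+o(1)$, where $C$ solves \eqref{lyap} with $C(0)=\Cov(Z_0)$.

If $M$ is constant, then under the invariant measure of $b_n$ the fourth
moment of $\xi$ is bounded, and its covariance tends to the stationary
solution of \eqref{lyap}. In particular $\Cov_{\gamma_d}(\xi)\to D^{-1}$.
\end{lmm}

\begin{proof}
By Girsanov's theorem, no $w_i$ hits the origin when $n\ge3$. It\^o's formula
gives $dZ=\bar b_n(t,Z)\,dt+\sqrt2\,d\widetilde B$, where $\widetilde B$ is a
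Brownian motion in $\R^q$ and
\begin{equation}\label{reduced}
\bar b_n=-D\xi+\beta_n+
\Big(0,\frac{z_1^2}{r_n+z_1},\dots,\frac{z_m^2}{r_n+z_m}\Big).
\end{equation}
We have $z^3/(r_n+z)\le z^2$ for $z>-r_n$. Also
$\xi\cdot\beta_n\le o(1)|\xi|^2$, by \eqref{jacbeta} and $\beta_n(0)=0$. Thus
$\xi\cdot\bar b_n\le-|\xi|^2/2$ for large $n$, and
$$
(\Delta+\bar b_n\cdot\nabla)|\xi|^4\le4(q+2)|\xi|^2-2|\xi|^4
\le4(q+2)^2-|\xi|^4 .
$$
This proves both moment bounds.

Let $Z^*$ solve $dZ^*=-(D+M)Z^*dt+\sqrt2\,d\widetilde B$ with $Z_0^*=Z_0$. Its
covariance solves \eqref{lyap}. On a fixed ball the two drifts differ by
$O(n^{-1/2})$, so $Z-Z^*=O(n^{-1/2})$ on $[0,T]$ until $Z$ leaves that ball.
Since $\sup_{[0,T]}|Z^*|$ is tight, $Z_T-Z_T^*$ tends to zero in probability.
By the moment bound it tends to zero in $L^2$. For the invariant measure,
apply this to the stationary process and then let $T\to\infty$, using
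$\|e^{-T(D+M)}\|\le e^{-T}$. The last assertion is the case $M=0$.
\end{proof}

Collet and Malrieu also show that a logarithmic Sobolev inequality for the
initial data is propagated in time. For the heat equation, the corresponding
transport statement would be $\ell(\mu*\gamma_d)^2\le\ell(\mu)^2+1$. It is
already false.

\begin{prpstn}
For every $\varepsilon>0$ and all large $d$, there is a probability measure
$\mu$ on $\R^d$ with $\ell(\mu)\le1+\varepsilon$ and
$\ell(\mu*\gamma_d)^2\ge5/2-\varepsilon$.
\end{prpstn}

\begin{proof}
Take $p=m=1$ and
$M=\frac\pi2\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let
$\mu_n$ be the image of $\gamma_d$ under the time-one flow of
$\widehat\beta_n$. By \eqref{jacb} this map is $(1+o(1))$-Lipschitz. It
preserves $|\xi|$, and it turns $\xi$ by a right angle when $|\xi|\le n^{1/8}$.
Therefore $\Cov_{\mu_n}(\xi)\to\diag(1/2,1)$.

Now run the Ornstein--Uhlenbeck process from $\mu_n$ for a time
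$\frac12\log2$. The resulting law $\nu_n$ is $\mu_n*\gamma_d$ dilated by
$1/\sqrt2$. Lemma \ref{limit} with $M=0$ gives
$\Cov_{\nu_n}(\xi)\to\diag(3/4,5/8)$. By Lemma \ref{count},
$\lambda_{d+1}(\nu_n)\le8/5+o(1)$, and \eqref{milman} yields
$\ell(\nu_n)^2\ge5/4-o(1)$.
\end{proof}

\section{The local matrix Sobolev inequality}

\subsection{Notations}

In this section $b$ is any drift satisfying \eqref{crit}. For a nonnegative
symmetric matrix $A$ let $\Phi(A)=\tr(A\log A)$. If $A$ has eigenvalues
$p_j>0$, the second derivative of $\Phi$ in a symmetric direction $Q$ is, in
an eigenbasis of $A$,
\begin{equation}\label{second}
\Phi''(A)[Q]=\sum_{j,k}\frac{\log p_j-\log p_k}{p_j-p_k}\,Q_{jk}^2 .
\end{equation}
The quotient is read as $1/p_j$ when $p_j=p_k$. For a vector-valued function
$F$, $|\nabla F|$ is the Hilbert--Schmidt norm of $\Jac F$.

Fix a finite $t$ and put $\omega(s)=\exp(-\int_s^t\rho)$, so that
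$\partial_s\sigma_{s,t}^2=-2\omega(s)^2$. Start the process from $x$ at time
$s<t$, and let $J_{s,r}=\partial X_r/\partial x$. The criterion gives
$\|J_{s,r}\|\le\omega(s)/\omega(r)$. For $f\in C_c^\infty$ the gradient of
$P_{s,t}f$ has two expressions:
\begin{equation}\label{bismut}
\nabla P_{s,t}f(x)=\E\big[J_{s,t}^T\nabla f(X_t)\big]=\E\big[f(X_t)Y\big],
\qquad
Y:=\frac{\sqrt2}{\sigma_{s,t}^2}\int_s^t\omega(r)^2J_{s,r}^T\,dB_r .
\end{equation}
The second is the Bismut--Elworthy--Li formula \cite{EL}. It follows from the
first by It\^o's isometry, because
$f(X_t)=P_{s,t}f(x)+\sqrt2\int_s^t\nabla P_{r,t}f(X_r)\cdot dB_r$.

\subsection{The interpolation estimate}

We bound the form \eqref{second} by a combination of two simpler forms. Each
of these is controlled by one of the expressions in \eqref{bismut}.

\begin{lmm}\label{key}
Let $F\in C_c^\infty(\R^d;\R^{N+1})$, $\delta>0$, and
$A_s=P_{s,t}(FF^T)+\delta I$. For $s<t$ and $0<\vartheta\le1$,
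$$
\sum_{i=1}^d\Phi''(A_s)[\partial_iA_s]\le2\omega(s)^2
\Big[\Big(\log\frac e\vartheta+8\vartheta\Big)P_{s,t}|\nabla F|^2
+\frac{2\vartheta d}{\sigma_{s,t}^2}\,P_{s,t}|F|^2\Big].
$$
\end{lmm}

\begin{proof}
For $r\ge1$,
$$
\frac{r+1}{r-1}\log r\le2+\log r\le\log\frac e\vartheta+\vartheta r .
$$
Take $r=p_j/p_k$ with $p_j\ge p_k$, and divide by $p_j+p_k$. The last term
becomes at most $\vartheta/p_k$. With $Q=\partial_iA_s$ we obtain
\begin{equation}\label{split}
\Phi''(A_s)[Q]\le S_1\log\frac e\vartheta+2\vartheta S_2,\qquad
S_1:=\sum_{j,k}\frac{Q_{jk}^2}{p_j+p_k},\quad S_2:=\tr(QA_s^{-1}Q).
\end{equation}
In the expectations below $F$ is evaluated at $X_t$.

The first expression in \eqref{bismut} reads $Q=\E[G_iF^T+FG_i^T]$, where
$G_i=(\Jac F)J_{s,t}e_i$. Let $R_{jk}=Q_{jk}/(p_j+p_k)$. Then
$S_1=\tr(RQ)=2\E[G_i\cdot RF]$ and $\E|RF|^2\le\tr(R^2A_s)=S_1/2$. By the
Cauchy--Schwarz inequality $S_1\le2\E|G_i|^2$. The sum of these bounds over
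$i$ is at most $2\omega(s)^2P_{s,t}|\nabla F|^2$.

The second expression reads $Q=\E[Y_iFF^T]$. Now let $R=QA_s^{-1}$. Then
$S_2=\E[Y_i\,F\cdot RF]$ and $\E|RF|^2\le\tr(RA_sR^T)=S_2$. Hence
$S_2\le\E[Y_i^2|F|^2]$.

It remains to bound $\E[|Y|^2|F|^2]$. Put $h=\omega(s)^2/\sigma_{s,t}^2$. For
$a\in\R^d$ the quadratic variation of $a\cdot Y$ is at most $h|a|^2$, so
$\E e^{a\cdot Y}\le e^{h|a|^2/2}$. Averaging over a centered Gaussian $a$ with
covariance $I/(2h)$ gives $\E e^{|Y|^2/(4h)}\le2^{d/2}$. The variational
formula for the entropy and \eqref{lsi} yield
$$
\E\big[|Y|^2|F|^2\big]
\le4h\Big(\Ent_{P_{s,t}}(|F|^2)+\frac{d\log2}2P_{s,t}|F|^2\Big)
\le h\Big(8\sigma_{s,t}^2P_{s,t}|\nabla F|^2+2d\,P_{s,t}|F|^2\Big).
$$
Summing \eqref{split} over $i$ proves the lemma.
\end{proof}

\subsection{Local inequalities and eigenvalues}

\begin{thrm}\label{matrix}
Assume \eqref{crit}, and let $\mu=P_{0,t}(x,\cdot)$. For every $N$, every
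$F\in C_c^\infty(\R^d;\R^{N+1})$ and every $0<\theta\le1/4$,
$$
\int\Phi(FF^T)\,d\mu-\Phi\Big(\int FF^Td\mu\Big)\le
\Big(3+\log\frac1\theta\Big)\sigma_t^2\int|\nabla F|^2d\mu
+2\theta d\int|F|^2d\mu .
$$
\end{thrm}

\begin{proof}
Let $t$ be finite. The Kolmogorov equations and the chain rule give
$$
\frac d{ds}P_{0,s}\Phi(A_s)=P_{0,s}\sum_i\Phi''(A_s)[\partial_iA_s].
$$
Apply Lemma \ref{key} with $\vartheta=\theta r$, where
$r=\sigma_{s,t}^2/\sigma_t^2$. Since $2\omega(s)^2ds=-\sigma_t^2\,dr$, the
increment of $P_{0,s}\Phi(A_s)$ between $0$ and $t$ is at most
$$
\sigma_t^2\int|\nabla F|^2d\mu\int_0^1\Big(\log\frac e{\theta r}+8\theta r\Big)dr
+2\theta d\int|F|^2d\mu .
$$
The integral in $r$ equals $2+4\theta+\log(1/\theta)$. We conclude by letting
$\delta\to0$. The case $t=\infty$ follows by weak convergence.
\end{proof}

\begin{crllr}\label{lower}
Assume \eqref{crit}, and let $\mu=P_{0,t}(x,\cdot)$. If $\kappa_N=k$ with
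$2\le k\le d$, then
$$
\sigma_t^2\lambda_N(\mu)\ge(k-1)\Big(1-\frac5{\log(d/(k-1))}\Big).
$$
Moreover $\sigma_t^2\lambda_N(\mu)\ge\kappa_N/2$ whenever
$\kappa_N\le e^{-20}d$.
\end{crllr}

\begin{proof}
Let $f_0,\dots,f_N$ be an orthonormal basis of a test space, and let
$F=(f_0,\dots,f_N)/\sqrt{N+1}$. Then $\int FF^Td\mu=I/(N+1)$. The function
$\Phi(FF^T)=|F|^2\log|F|^2$ has a nonnegative integral by Jensen's inequality.
Theorem \ref{matrix} therefore gives
$$
\log(N+1)\le\big(3+\log(1/\theta)\big)\sigma_t^2\lambda_N(\mu)+2\theta d .
$$
Put $j=k-1$, $\Lambda=\log(d/j)$ and $\theta=j/(4d)$. As
$N\ge\binom{d+j}j\ge e^{j\Lambda}$, we get
$$
\sigma_t^2\lambda_N(\mu)\ge j\,\frac{\Lambda-1/2}{\Lambda+3+\log4}
\ge j\Big(1-\frac5\Lambda\Big).
$$
If $3\le k\le e^{-20}d$, this is at least $3(k-1)/4\ge k/2$. For $k=1,2$ we
use the Poincar\'e inequality $\sigma_t^2\lambda_1(\mu)\ge1$, which is the
linearization of \eqref{lsi}.
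\end{proof}

\begin{rmrk}
Up to constants, the three forms in \eqref{split} are the Kubo--Mori metric
and the metrics of the symmetric and right logarithmic derivatives. The two
Cauchy--Schwarz steps are the usual monotonicity bounds for the latter two
\cite{P}. Matrix entropies and their Sobolev inequalities are studied in
\cite{CT,CH}. The application above needs a defect that does not depend on the
size of the matrices, and the coefficient $1$ in front of $\log(1/\theta)$.
\end{rmrk}

\section{Orbits which are not contractions of the Gaussian measure}

By Lemmas \ref{count} and \ref{limit}, our task is to bring $p+1$ eigenvalues
of a solution of \eqref{lyap} close to $1$. We do this in two ways. The first
uses the averaging of relaxation rates by a fast rotation, a device known for
accelerating Gaussian diffusions \cite{HHS,LNP}. The second uses the classical
approximation of a rotation by a long product of projections.

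\begin{lmm}\label{linear}
Let $0<c<1$.
\begin{enumerate}
\item[(a)] For $m=1$, there are $p$ and a constant antisymmetric $M$ such that
the stationary solution of \eqref{lyap} satisfies $cI\le C\le I$.
\item[(b)] For $m=2$, there are $p$, $T$ and a smooth nonnegative symmetric
$M(t)$, compactly supported in $(0,T)$, such that the solution of \eqref{lyap}
with $C(0)=D^{-1}$ has $p+1$ eigenvalues larger than $c$ at time $T$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Choose $q=p+1$ odd, with $q/(q+1)>c$. Let $S$ be the cyclic shift of
$\R^q$, and take $M=\Omega(S-S^T)$. The eigenvalues $2i\sin(2\pi l/q)$ of
$S-S^T$ are distinct. Its unit eigenvectors $\phi_l\in\mathbb C^q$ have all
their entries of modulus $q^{-1/2}$, so $\langle\phi_l,D\phi_l\rangle=1+1/q$.

The stationary solution
$C=2\int_0^\infty e^{-s(D+M)}e^{-s(D+M)^T}ds$ lies between $0$ and $I$, and
$$
DC+CD+\Omega\,[S-S^T,C]=2I .
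$$
Any limit point of $C$ as $\Omega\to\infty$ commutes with $S-S^T$, so it is
diagonal in the basis $(\phi_l)$. In that basis the commutator has zero
diagonal for every $\Omega$, whence $\langle\phi_l,(DC+CD)\phi_l\rangle=2$. It
follows that $C\to\frac q{q+1}I$.

(b) Let $\mathcal K$ be the closure of the set of final values $C(T)$, over
all $T$ and all admissible $M$. It contains $D^{-1}$ and is stable under the
free evolution $M=0$. It is also stable under $C\mapsto\Pi C\Pi$ for every
orthogonal projection $\Pi$. To see this, append an interval of length
$\delta$ on which $M$ is $I-\Pi$ times a nonnegative bump function of integral
$K$. As $\delta\to0$ its effect tends to
$C\mapsto e^{-K(I-\Pi)}Ce^{-K(I-\Pi)}$, and we then let $K\to\infty$.

Let $e_q$ be the basis vector of the coordinate $z_2$, and let $a$ be a unit
vector orthogonal to it. Project successively onto the hyperplanes orthogonal
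to
$$
\cos(\pi l/L)\,e_q+\sin(\pi l/L)\,a,\qquad l=0,\dots,L .
$$
The product kills $e_q$, fixes $\{e_q,a\}^\perp$, and sends $a$ to
$-\cos^L(\pi/L)\,a$, which tends to $-a$ as $L\to\infty$. Take for $a$ the
normalized difference of the basis vectors of $y_i$ and $z_1$. We find that,
in a diagonal matrix of $\mathcal K$, we may exchange the variances of $y_i$
and $z_1$, provided we set that of $z_2$ to zero.

Start from $D^{-1}$ and perform this exchange for $i=1,\dots,p$, with a free
evolution of length $h$ between consecutive exchanges. The free evolution
moves the variances of the $y_i$ towards $1$ at rate $2$, and that of $z_1$
towards $1/2$ at rate $4$. At the end $z_1$ has variance $1$, $y_1$ has
variance $1-\frac12e^{-2(p-1)h}$, and every other $y_i$ has variance at least
$\frac12(1+e^{-4h})$. These $p+1$ numbers exceed $c$ if we choose $h$ small and
then $p$ large. The strict inequalities persist for a nearby matrix that is
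exactly reachable.
\end{proof}

\begin{thrm}\label{examples}
Let $\varepsilon>0$, $k\ge2$, $\rho\in\R$ and $0<t<\infty$. For all
sufficiently large $d$ the following hold.
\begin{enumerate}
\item[(a)] There is a time-independent drift on $\R^d$ with
$-(1+\varepsilon)I\le\SJac b\le-I$ whose invariant measure $v$ satisfies
$$\lambda_{N_k}(v)\le(1+\varepsilon)(k-1).$$
\item[(b)] There is a time-independent potential on $\R^d$ with
$\Hess V\ge\rho I$ such that, for $b=-\nabla V$,
$$\sigma_t^2\,\lambda_{N_k}\big(P_{0,t}(0,\cdot)\big)\le(1+\varepsilon)(k-1).$$
\end{enumerate}
\end{thrm}

\begin{proof}
We use the following fact about products. If $\lambda_K(\mu)<\lambda$, there
are $K$ centered orthonormal functions which are also orthogonal for the
Dirichlet form and have energies less than $\lambda$. Add the constant $1$ to
such a family. On a product space, tensor products of these families are again
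orthogonal for both forms, and their energies add.

\smallskip
\emph{Step 1: part (a) for $k=2$, in some dimension.}
Take $M$ from Lemma \ref{linear}(a) with $1/c<1+\varepsilon$. By Lemmas
\ref{limit} and \ref{count}, the invariant measure of $b_n$ has
$\lambda_{d+1}\le1/c+o(1)$. By \eqref{jacb},
$\|\SJac b_n+I\|\le\delta_n\to0$. Replace $b_n(x)$ by $a\,b_n(ax)$ with
$a^2=1/(1-\delta_n)$. This multiplies the Jacobian and the eigenvalues by
$a^2$. For large $n$ we get the required drift, with
$\lambda_{d+1}<1+\varepsilon$.

\smallskip
\emph{Step 2: a time-dependent potential.}
For $\rho'>\rho$ let $\varsigma(s)^2=2\int_0^se^{-2\rho'r}dr$. Choose $\rho'$
and $c<1$ so that $\sigma_t^2<(1+\varepsilon)\,c\,\varsigma(t)^2$. Take $M$
and $T$ from Lemma \ref{linear}(b). Then $b_n=-x-\nabla U_n$, with $U_n$
smooth and compactly supported in $(0,T)\times\R^d$. The function
$\tau(s)=T-\int_s^t\varsigma^{-2}$ is an increasing bijection from $(0,t]$
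onto $(-\infty,T]$. Define
$$
W(s,x)=U_n\big(\tau(s),x/\varsigma(s)\big),\qquad
dX_s=-\big(\rho'X_s+\nabla W(s,X_s)\big)ds+\sqrt2\,dB_s,\quad X_0=0 .
$$
Since $\varsigma'/\varsigma=\varsigma^{-2}-\rho'$, the process
$X_s/\varsigma(s)$, read in the time $\tau$, is the diffusion with drift
$b_n$. Its law at $\tau=0$ is $\gamma_d$, because $W$ vanishes until then. By
Lemmas \ref{limit} and \ref{count}, the law $\mu$ of $X_t$ satisfies
$\sigma_t^2\lambda_{d+1}(\mu)<1+\varepsilon$ for large $n$.

On the support of $W$ the function $\varsigma$ is bounded below independently
of $n$. So \eqref{jacb} gives $\Hess_xW\ge-\frac12(\rho'-\rho)I$ for large
$n$. We now fix $n$.

\smallskip
\emph{Step 3: removal of the time dependence.}
We add a coordinate $x_0$ which moves fast and serves as a clock. Let
$\theta(s)=\int_0^se^{-\rho'r}dr$. Define
$\widetilde W\in C_c^\infty(\R\times\R^d)$ by
$\widetilde W(\theta(s),x)=W(s,x)$, extended by zero, and put
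$$
V(x_0,x)=\frac{\rho'}2\big(x_0^2+|x|^2\big)-Rx_0+\widetilde W(x_0/R,x).
$$
The second derivatives of the last term that involve $x_0$ are $O(1/R)$. Hence
$\Hess V\ge\rho I$ for large $R$.

Let $(X^0,X^R)$ be the diffusion with drift $-\nabla V$ started at the origin,
and let $G_s=X_s^0-R\theta(s)$. As $\theta'=1-\rho'\theta$,
\begin{align*}
dG_s&=\big(-\rho'G_s+O(1/R)\big)ds+\sqrt2\,dB_s^0,\\
dX_s^R&=-\big(\rho'X_s^R+\nabla_x\widetilde W(\theta(s)+G_s/R,X_s^R)\big)ds
+\sqrt2\,dB_s .
\end{align*}
By Gronwall's lemma, the law of $(G_t,X_t^R)$ tends to
$\mathcal N(0,\varsigma(t)^2)\otimes\mu$ as $R\to\infty$. The new coordinate
has Rayleigh quotient $\varsigma(t)^{-2}$, so this product measure on
$\R^{d+1}$ satisfies $\sigma_t^2\lambda_{d+2}<1+\varepsilon$. Each $\lambda_N$
is invariant under translations. It is also upper semicontinuous for weak
convergence, since test spaces may be taken in $C_c^\infty$. For large $R$
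this proves (b) for $k=2$, in dimension $d+1$, with strict inequality.

\smallskip
\emph{Step 4: all $k$ and all large $d$.}
Take the example of Step 1 or Step 3, and call its dimension $d_0$. In
dimension $d$, use $K=\lfloor d/d_0\rfloor$ independent copies of it. Give the
remaining coordinates the drift $-x$ in case (a) and $-\rho x$ in case (b).
The bounds on the Jacobian are preserved.

Put $j=k-1$, and form all products of $j$ centered test functions belonging to
distinct copies. Their energies are less than $(1+\varepsilon)j$ in case (a),
and less than $(1+\varepsilon)j/\sigma_t^2$ in case (b). As $d\to\infty$,
their number is
$$
\binom Kj(d_0+1)^j\sim\Big(1+\frac1{d_0}\Big)^j\frac{d^j}{j!},
\qquad\text{whereas}\qquad N_k\sim\frac{d^j}{j!}.
$$
So there are more than $N_k$ of them for large $d$.
\end{proof}

\begin{crllr}
Formula \eqref{main} holds, and the constant $1/2$ in Corollary \ref{lower}
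cannot be increased. For $k=2$ the examples of Theorem \ref{examples} satisfy
$$
\ell(v)\ge\sqrt{\frac2{1+\varepsilon}},\qquad
\ell\big(P_{0,t}(0,\cdot)\big)\ge\sqrt{\frac2{1+\varepsilon}}\;\sigma_t .
$$
\end{crllr}

\begin{proof}
Combine Theorem \ref{examples} with Corollary \ref{lower} and with
\eqref{milman}.
\end{proof}

\begin{rmrk}
If $\SJac b=-I$ exactly, then $b$ is affine and its invariant measure is a
translate of $\gamma_d$. Part (a) shows that the spectrum is not stable around
this case uniformly in the dimension. The loss comes from the antisymmetric
part of the Jacobian, which the criterion does not involve.
\end{rmrk}

\section{An application to refined asymptotics}

Let $b$ be time-independent with $\SJac b\le-I$, and let $v$ be its invariant
density. The decay theorem of \cite{CM} gives $H(u_t|v)\le e^{-2t}H(u_0|v)$
for solutions of \eqref{pde}. For the Ornstein--Uhlenbeck equation with
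bounded $u_0/v$, matching the $d$ first moments of $u_0$ and $v$ improves the
rate to $e^{-4t}$. After rescaling, this is the familiar gain in the
intermediate asymptotics of the heat equation when the Gaussian profile is
correctly centered.

Every gradient drift allows the same gain. If $u_0/v-1$ is bounded and
orthogonal to the first $d$ nonconstant eigenfunctions, then
$H(u_t|v)\le\Var_v(u_t/v)=O(e^{-4t})$, because $\lambda_{d+1}(v)\ge2$ by
\cite{M}. Under the criterion alone, no choice of $d$ conditions gives a gain
that is uniform in the dimension.

\begin{thrm}
For every $\varepsilon>0$ and all large $d$, there is a time-independent drift
on $\R^d$ with $-(1+\varepsilon)I\le\SJac b\le-I$ and the following property.
For any $\varphi_1,\dots,\varphi_d\in L^1(v)$, there are $c_0>0$ and a
probability density $u_0$ such that $v/2\le u_0\le3v/2$,
$\int\varphi_iu_0=\int\varphi_iv$ for all $i$, and
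$$
H(u_t|v)\ge c_0\,e^{-2(1+\varepsilon)t}\qquad\text{for all }t\ge0 .
$$
\end{thrm}

\begin{proof}
Take $M$ and $C$ from Lemma \ref{linear}(a), with $c$ close to $1$, and then
take $n$ large. Here $m=1$ and $d=p+n$. We work with $b_n$, which satisfies
\eqref{crit} with $\rho=1-o(1)$. The final rescaling of Step 1 above changes
all rates by a factor $1+o(1)$. We write $P_t=P_{0,t}$ and $dv=v\,dx$.

\smallskip
\emph{Step 1: two differential inequalities.}
Let $\zeta$ be either $\xi$ or $w$, and let $f=a_0\cdot\zeta$ with $|a_0|=1$.
This function is $1$-Lipschitz, and for $t>0$ the function $f_t=P_tf$ is
smooth with bounded derivatives. Put $\cE(t)=\int|\nabla f_t|^2dv$.

If $\zeta=\xi$, then $f_t=\bar f_t\circ\xi$ by symmetry. We set
$a(t)=\int\nabla\bar f_t(\xi)\,dv$ and $K=D+M$. If $\zeta=w$, then $f_t$ is
odd in $w$, so $a(t)=\int\nabla f_t\,dv$ belongs to the space $\R^n$ of the
variable $w$. In this second case we set $K=C=I$. In both cases $a(0)=a_0$,
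$|a|^2\le\cE$ and $KC+CK^T=2I$. We claim that, for almost every $t$,
\begin{equation}\label{odes}
\cE'\le-2\rho\,(2\cE-|a|^2),\qquad|a'+K^Ta|\le\eta\sqrt{\cE},
\end{equation}
where $\eta\to0$ as $n\to\infty$.

Bochner's formula gives
$\cE'\le-2\rho\,\cE-2\int\|\Hess f_t\|_{HS}^2\,dv$. As in \cite{CFM}, we apply
the Poincar\'e inequality of $v$ to the partial derivatives of $f_t$, or of
$\bar f_t$ when $\zeta=\xi$. In the latter case $\Hess\bar f_t$ is the
restriction of $\Hess f_t$ to the span of the $\nabla\xi_i$. Either way
$\int\|\Hess f_t\|_{HS}^2\,dv\ge\rho(\cE-|a|^2)$, which proves the first
inequality.

For the second, let first $\zeta=\xi$. By \eqref{reduced} and
\eqref{jacbeta},
$$
\Jac\bar b_n+K=\diag\big(0,\,1-r_n^2/|w|^2\big)+(1-\chi_n)M+O(1/\log n).
$$
This tends to zero in probability under $v$, by Lemma \ref{limit}. For large
$n$ the drift of $|w|$ is at least $(n-1)/|w|-2|w|$. By one-dimensional
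comparison, $|w|$ under $v$ stochastically dominates $|G|/\sqrt2$, where
$G\sim\gamma_n$. Thus $\int(r_n/|w|)^8dv$ is bounded, and the norm $\eta$ of
$\Jac\bar b_n+K$ in $L^2(v)$ tends to zero.

Let $\bar J_{s,h}$ be the Jacobian of the flow of the process $Z$, taken along
a stationary trajectory. Since $\SJac\bar b_n\le0$, its norm is at most $1$.
Duhamel's formula
$$
\bar J_{0,h}-e^{-hK}
=\int_0^h\bar J_{s,h}\big(\Jac\bar b_n(Z_s)+K\big)e^{-sK}ds
$$
shows that the left side has $L^2$ norm at most $h\eta$. As
$a(t+h)=\E[\bar J_{0,h}^T\nabla\bar f_t(Z_h)]$, we obtain
$|a(t+h)-e^{-hK^T}a(t)|\le h\eta\sqrt{\cE(t)}$, and we let $h\to0$.

If $\zeta=w$, we apply Duhamel's formula for the flow of $X$ to an arbitrary
unit vector $\mathbf e$ in the direction of $w$. The same argument works,
because \eqref{jacb} and rotational invariance give
$$
\|(\Jac b_n+I)\mathbf e\|_{L^2(v)}\le\|M\|n^{-1/2}+O(1/\log n).
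$$
This proves \eqref{odes}.

\smallskip
\emph{Step 2: $f_t$ stays close to a linear function of $\zeta$.}
Let $\cA=a\cdot Ca$, so that $c|a|^2\le\cA\le|a|^2$, and let $r=\cA/\cE$. From
\eqref{odes} we get
$$
\cA'\ge-2|a|^2-2\eta\,\cE,\qquad
r'\ge-\frac{2r}c-2\eta+2\rho r\Big(2-\frac rc\Big).
$$
For $c=\rho=1$ and $\eta=0$ the last expression is $2r(1-r)$. It is therefore
positive at $r=0.99$ when $c$ is close to $1$ and $n$ is large. We may assume
$r(0)\ge c>0.99$. As long as $r\ge0.99$ we have $\cA'\ge-(2/c+3\eta)\cA$, so
$\cE$ cannot vanish, and $r$ cannot cross the value $0.99$. With the
Poincar\'e inequality, we conclude that for all $t$
\begin{equation}\label{cone}
|a(t)|^2\ge c\,e^{-(2/c+3\eta)t},\qquad
\Var_v\big(f_t-a(t)\cdot\zeta\big)\le\frac{\cE-|a|^2}\rho
\le\frac{|a(t)|^2}{81}.
\end{equation}
In particular the linear map $a_0\mapsto a(t)$ is invertible.

\smallskip
\emph{Step 3: the initial data.}
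For large $n$ the covariance of $\zeta$ under $v$ lies between $I/2$ and $2I$.
Let $g_\alpha^\zeta$ be the function
$(\alpha\cdot\zeta)\mathbf 1_{|\xi|\le R}$ minus its mean. It is bounded. For
$R$ large enough and all $\alpha$,
$$
\|g_\alpha^\zeta\|_{L^2(v)}\le2|\alpha|,\qquad
\int g_\alpha^\zeta\,(\alpha\cdot\zeta)\,dv\ge|\alpha|^2/3 .
$$
Given $\alpha\ne0$ and $t$, choose the unit vector $a_0$ so that $a(t)$ is a
positive multiple of $\alpha$. Then \eqref{cone} gives
\begin{equation}\label{pairing}
\int g_\alpha^\zeta\,P_tf\,dv\ge\Big(\frac13-\frac29\Big)|\alpha|\,|a(t)| .
\end{equation}

The pairs $(\alpha,\alpha')\in\R^{p+1}\times\R^n$ form a space of dimension
$d+1$. So for some nonzero pair the function $g=g_\alpha^\xi+g_{\alpha'}^w$
satisfies $\int g\varphi_i\,dv=0$ for all $i$. Scale it so that $|g|\le1/2$,
and put $u_0=(1+g)v$. We use \eqref{pairing} with $\zeta=\xi$ if $\alpha\ne0$,
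and with $\zeta=w$ and $\alpha'$ otherwise. The other summand of $g$ does not
contribute, by parity in $w$.

Finally, the logarithmic Sobolev inequality of $v$ and Herbst's argument give,
for every $1$-Lipschitz $f$,
$$
H(u_t|v)\ge\frac\rho2\Big(\int f\,(u_t-v)\,dx\Big)^2
=\frac\rho2\Big(\int g\,P_tf\,dv\Big)^2 .
$$
By \eqref{cone} and \eqref{pairing}, $H(u_t|v)\ge c_0e^{-(2/c+3\eta)t}$. The
exponent is as close to $2$ as we wish.
\end{proof}

\end{document}
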